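# Exact Thresholds for Support Recovery With Noise by Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study recovery of the support of a $k$-sparse signal when the noise has $\ell_2$ norm at most $b$ and the mutual incoherence $\mu$ satisfies $\Delta=1-(2k-1)\mu>0$. Orthogonal matching pursuit (OMP) is known to succeed if all nonzero coefficients have magnitude at least $(2/\Delta)b$. For every $k$ and $\mu$ we find the exact constant that replaces $2/\Delta$. For large $k$ it is about $\max\{2,1/\Delta\}$. We also find the exact constant for the best of all procedures, which is about $\max\{2,\sqrt{2/(k\Delta)}\}$. The two constants are equal when $\mu\le 1/(4k)$. The optimal constant is attained by pruning a single run of OMP when $k\Delta^3\ge32$, and by polynomially many runs of a modified OMP for every $\Delta>0$. The exact threshold for identifying significant components is obtained as well.**

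***Index Terms*—Compressed sensing, minimax threshold, mutual incoherence, orthogonal matching pursuit (OMP), support recovery.**

## I. Introduction

A basic task in sparse signal processing is to locate the nonzero coordinates of a signal from noisy linear measurements. The model is

$$y=X\beta+\epsilon,\qquad \|\epsilon\|_2\le b, \tag{1}$$

where $X\in\mathbb R^{n\times p}$ has columns $X_1,\dots,X_p$ of unit length and $b>0$ is known. Write $T=\{i:\beta_i\ne0\}$ and $\beta_{\min}=\min_{i\in T}|\beta_i|$, with $\beta_{\min}=\infty$ if $\beta=0$. Our standing assumptions are

$$|T|\le k,\qquad \max_{i\ne j}|X_i'X_j|\le\mu,\qquad \Delta:=1-(2k-1)\mu>0, \tag{2}$$

where $k\ge1$ and $\mu>0$. Without noise, (2) guarantees that orthogonal matching pursuit (OMP) finds $T$ (Tropp, 2004), and the condition $\Delta>0$ cannot be relaxed (Cai, Wang and Xu, 2010).

With noise, a lower bound on $\beta_{\min}$ is needed. Theorem 1 of Cai and Wang (2011) states that OMP, stopped once its residual has norm at most $b$, returns $T$ if

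$$\beta_{\min}\ge 2b/\Delta. \tag{3}$$

This condition also appears in Donoho, Elad and Temlyakov (2006). Herzet, Drémeau and Soussen (2016) relaxed it for decaying signals and pointed out that no tight condition was known. For OMP run for a known number of steps, the bound of Ament and Gomes (2021) gives the constant $\sqrt{2(1+k\mu)}/(1-2k\mu)$ when $\mu<1/(2k)$.

In this paper we find the smallest constant that can replace $2/\Delta$, first for OMP and then for an arbitrary procedure. Both answers are explicit and hold for all $k$ and $\mu$. We then show that the second constant can be reached in polynomial time by methods built from OMP. The gain over (3) is unbounded. For example, at $\mu=1/(2k)$ condition (3) asks for $\beta_{\min}\ge4kb$. For $k\ge2$ the exact constant for OMP there is $\sqrt{4k^2-2k+2}$, whereas $\beta_{\min}\ge2.13\,b$ is enough for recovery in polynomial time.

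Section II describes the algorithms and Section III states the results. Earlier work is compared in Section IV. Section V presents the main tools, and Section VI contains the proofs.

## II. The OMP Algorithm

For a set $S$ of indices, let $P_S$ be the orthogonal projection onto the span of $\{X_i:i\in S\}$. An index, or its column, is *correct* if it belongs to $T$. OMP proceeds as follows, with ties broken by any fixed rule.

- Step 1: Set $S=\emptyset$ and $r=y$.
- Step 2: If the stopping rule holds, return $S$.
- Step 3: Add to $S$ an index $j$ that maximizes $|X_j'r|$.
- Step 4: Set $r=(I-P_S)y$ and go to Step 2.

The stopping rule is $\|r\|_2\le b$ unless we say otherwise. Two further devices will be used.

*The selection rule.* Given a family $\mathcal C$ of index sets, keep those with $\|(I-P_S)y\|_2\le b$. Among the kept sets of least cardinality, return one with the smallest residual.

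*Guided OMP.* This variant takes a set $D$ of banned indices, a penalty $\kappa>0$, and $q$ signed columns $\pm X_j$ called *pilots*. A signed column is *favored* if its inner product with every pilot is negative. In Step 3, the algorithm adds the index of a signed column $v=\pm X_j$, $j\notin D\cup S$, that maximizes the score

$$v'r-\kappa\,\mathbf 1\{v\text{ is not favored}\}.$$

It stops when $\|r\|_2\le b$ or when no index is available.

## III. The OMP Algorithm: Exact Thresholds and Optimality

Assumptions (1) and (2) are in force in all the theorems. We call a constant *exact* if the statement becomes false, for the same $k$ and $\mu$ and suitable $X,\beta,\epsilon$, when the constant is replaced by any smaller number. Define

$$\tau_{\rm stop}^2=\frac{4(1-(k-2)\mu)}{(1+\mu)(1-(k-1)\mu)},\qquad \tau_{\rm swap}^2=\frac{2(1-(k-2)\mu)}{(1+\mu)(1-k\mu)},$$

$$\tau_j^2=\frac1{1+\mu}\left(1+\frac1j+\frac{4k\mu(1-k\mu)}{\Delta^2}\right),\qquad 1\le j\le k.$$

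Direct calculation gives

$$\frac4{\tau_{\rm stop}^2}=1-\frac{(k-1)\mu^2}{1-(k-2)\mu},\qquad \tau_k^2=\frac{1+\frac1k-(3-\frac1k)\mu}{\Delta^2}=\frac2{k\Delta}+\frac{(1-\frac1k)(1+\mu)}{\Delta^2}. \tag{4}$$

The term subtracted in the first identity is less than $\mu$ and at most $1/9$. It follows that

$$2\le\tau_{\rm stop}\le 3/\sqrt2,\qquad \tau_{\rm stop}<2/\Delta.$$

Also $\tau_k\le\sqrt{1+1/k}/\Delta$ and $\tau_{\rm swap}\le\tau_1\le\sqrt2/\Delta$.

### A. Recovery of the Whole Support

**Theorem 1:** (i) OMP returns $T$ whenever $\beta_{\min}>\tau_{\rm OMP}\,b$, where

$$\tau_{\rm OMP}=\max\{\tau_{\rm stop},\tau_k\}.$$

(ii) If OMP is instead run for $|T|$ steps, it returns $T$ whenever $\beta_{\min}>\max\{\tau_{\rm swap},\tau_k\}\,b$.

Both constants are exact.

Thus $\tau_{\rm OMP}<2/\Delta$ for all $k$ and $\mu$. For large $k$, the two factors $2$ and $1/\Delta$ of (3) enter through their maximum.

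### B. Recovery of Significant Components

The next result makes no assumption on $\beta_{\min}$.

**Theorem 2:** (i) Let $1\le j\le k$. If all selections so far are correct and at least $j$ unselected coefficients exceed $\tau_jb$ in magnitude, then the next selection is correct.

(ii) OMP selects every index with $|\beta_i|>\max\{\tau_{\rm stop},\tau_1\}\,b$ before it stops or selects an incorrect index.

All these constants are exact.

The constant corresponding to (ii) in Theorem 2 of Cai and Wang (2011) is $2\sqrt k/\Delta$.

### C. The Threshold for Arbitrary Procedures

Let

$$\tau_*=\max\left\{\tau_{\rm stop},\sqrt{\frac2{k\Delta}}\right\}.$$

**Theorem 3:** (i) If $\beta_{\min}>\tau_*b$, the selection rule returns $T$ from every family $\mathcal C$ that contains $T$.

(ii) No function of $(X,y,b,k,\mu)$ returns $T$ in all cases with $\beta_{\min}\ge\tau_*b$.

*Remark 1:* For $k=1$ we have $\tau_{\rm OMP}=\tau_*$. For $k\ge2$, (4) shows that equality holds if and only if $\tau_k\le\tau_{\rm stop}$. This is the case when $\mu\le1/(4k)$, because then $4\Delta^2\ge1+1/k$. In this range no procedure has a better threshold than OMP. On the larger range $\mu\le1/(2k)$ we still have $\tau_*=\tau_{\rm stop}<2.13$.

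### D. Attaining the Threshold in Polynomial Time

By Theorem 3, it suffices to produce a short list of sets that contains $T$. For large $k$, one run of OMP does this over almost the whole range of $\mu$.

**Theorem 4:** Run OMP until $X'r=0$. After each step $t\ge0$ and for each $0\le j\le t$, put into $\mathcal C$ the set of indices of the $j$ current least squares coefficients of largest magnitude. If $k\Delta^3\ge32$ and $\beta_{\min}>\tau_*b$, the selection rule returns $T$. Moreover, OMP selects at most $4/\Delta^2$ incorrect indices before it has selected all of $T$.

Guided OMP removes the restriction on $\Delta$.

**Theorem 5:** (i) Let $\mathcal C$ consist of all sets of size at most two and the outputs of guided OMP with $D=\emptyset$, $\kappa=4b$ and every pair of pilots. If $\beta_{\min}>\max\{\tau_*,650\}\,b$, the selection rule returns $T$.

(ii) There are absolute constants $q$ and $C_0$ with the following property. Let $\mathcal C$ consist of all sets of size at most $C_0$ and the outputs of guided OMP with $\kappa=b/(160q)$, every $D$ of size at most $C_0$, and every choice of $q$ pilots. If $\beta_{\min}>\tau_*b$, the selection rule returns $T$.

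These procedures use only $X$, $y$ and $b$. Part (i) comes within an absolute factor of $\tau_*$ using $O(p^2)$ runs. Part (ii) attains $\tau_*$ itself with a number of arithmetic operations polynomial in $n$ and $p$, of degree independent of $k$ and $\Delta$. The degree given by our proof is enormous, so (ii) is a statement about computational complexity and not a practical method.

*Remark 2:* If $\epsilon\sim N(0,\sigma^2I_n)$, then $\|\epsilon\|_2\le\sigma\sqrt{n+2\sqrt{n\log n}}$ with probability at least $1-1/n$ (Cai and Wang, 2011, Lemma 3). With this value of $b$, all our sufficient conditions apply with that probability. This improves Theorem 7 of their paper. Exactness is claimed only for bounded noise.

## IV. Discussions

The table gives the required ratio $\beta_{\min}/b$, to leading order as $k\to\infty$.

| | $\mu=\frac1{4k}$ | $\mu=\frac1{3k}$ | $\mu=\frac1{2k}$ |
|---|---|---|---|
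| Condition (3) | $4$ | $6$ | $4k$ |
| Ament and Gomes (2021), known sparsity | $3.16$ | $4.90$ | no guarantee |
| Theorem 1, exact for OMP | $2$ | $3$ | $2k$ |
| Theorems 3 and 5, exact for all procedures | $2$ | $2$ | $2$ |

Ament and Gomes state their bound in terms of the Babel function, which is at most $k\mu$. Our comparison concerns guarantees in terms of $k$ and $\mu$, and finer information about a particular matrix can give more. The same applies to the restricted isometry results of Wen *et al.* (2017) and Liu, Fang and Liu (2017). They assume $\delta_{k+1}<1/\sqrt{k+1}$, which incoherence guarantees only for $\mu=O(k^{-3/2})$. For Gaussian noise, Ben-Haim, Eldar and Elad (2010) gave a sufficient condition, and Amiraz, Krauthgamer and Nadler (2021) sharpened it and proved a lower bound.

For significant components, the factor $\sqrt k$ was already known to be removable. Lemma 4 of Herzet, Drémeau and Soussen (2016) yields the constant $2/\Delta$; see also Makurin *et al.* (2026). Theorem 2 lowers this constant to its exact value.

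Several ingredients come from earlier work. Lemma 1 below is due to Herzet *et al.* (2013). Columns with equal negative correlations serve as noiseless extremal examples there and in Cai, Wang and Xu (2010). Running OMP for extra steps was studied by Zhang (2011) and Livshitz (2012), and pruning a superset of $T$ by Ament and Gomes (2021), among others. Splitting the noise along the span of the correct columns follows Tropp (2004). Enumerating a small sample of an unknown set, as we do with the pilots, is the exhaustive sampling idea of Arora, Karger and Karpinski (1999).

Our extremal examples have at most $2k$ columns. They remain valid if $X$ is replaced by a block diagonal matrix $\mathrm{diag}(X,Z)$, where $Z$ has unit columns and incoherence at most $\mu$. The lower bounds therefore also hold with $p$ much larger than $n$.

## V. Understanding the OMP Algorithm

From now on $\|\cdot\|$ is the $\ell_2$ norm, $x_i=\mathrm{sign}(\beta_i)X_i$ and $a_i=|\beta_i|$ for $i\in T$, and

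$$A=1+\mu,\qquad L=A/\mu,\qquad N=L-k.$$

Then $N-k=L-2k=\Delta/\mu>0$. The function $\phi(m)=4m(N-1)/(N-m)^2$ is increasing and convex on $[1,k]$, and

$$A\tau_{\rm stop}^2=4+\frac4N,\qquad A\tau_{\rm swap}^2=2+\phi(1),\qquad A\tau_j^2=1+\frac1j+\phi(k). \tag{5}$$

The first two lemmas describe the effect of a projection.

**Lemma 1:** Let $|S|\le t<L$, where $t$ is real, and put $\nu=A/(L-t)$. For distinct $i,l\notin S$,

$$\|P_SX_i\|^2\le\nu-\mu,\qquad \|(I-P_S)X_i\|^2\ge A-\nu,\qquad |X_i'(I-P_S)X_l|\le\nu.$$

Hence $\|(I-P_S)Xh\|^2\ge(A-m\nu)\|h\|^2$ if $h$ is supported on $m$ indices outside $S$.

**Lemma 2:** Suppose $|S|\le k-1$ and $T\not\subset S$. If $a_i>\tau_{\rm stop}b$ for all $i\in T\setminus S$, then $\|(I-P_S)y\|>b$.

The proof of (3) allows the noise to lower one correct correlation by $b$ and to raise one incorrect correlation by $b$. But an incorrect column has to beat *all* the remaining correct columns, and a single noise vector must pay for all these changes. The next lemma computes the cost.

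**Lemma 3:** Let $S\subsetneq T$, $U=T\setminus S$, $m=|U|$ and $r=(I-P_S)y$. Suppose that $|X_l'r|\ge\max_{i\in U}|X_i'r|$ for some $l\notin T$. Then every $J\subset U$ of size $j\ge1$ satisfies

$$\Big(\frac1j\sum_{i\in J}a_i\Big)^2\le\frac{b^2}{A}\Big(1+\frac1j+\phi(m)\Big).$$

The lower bounds come from two constructions.

**Lemma 4:** For $1\le j\le k$ and $\tau<\tau_j$, there is an instance of (1) and (2) with $|T|=k$ in which $j$ coefficients exceed $\tau b$ and the first selection of OMP is incorrect.

**Lemma 5:** Let $\tau$ be $\tau_{\rm stop}$, $\tau_{\rm swap}$ or $\sqrt{2/(k\Delta)}$. There are two instances of (1) and (2) with the same $X$ and $y$, different supports, and all nonzero coefficients of magnitude at least $\tau b$. In the first case the supports are nested and have sizes $k-1$ and $k$. In the other two cases both have size $k$.

The idea behind guided OMP is the following. If a small amount of noise can mislead OMP, then most pairs of correct signed columns are negatively correlated, while the misleading column is positively correlated with most of them. A few correct pilots can separate the two kinds. The precise statement is as follows.

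**Proposition 1:** Let $q\ge2$ be an integer, $|T|\ge3q/2$ and $D\cap T=\emptyset$. Put $\epsilon^\perp=(I-P_T)\epsilon$ and suppose that

$$2b\le q^{3/2}\kappa,\qquad \beta_{\min}\ge\sqrt2\,b+(80q+2)\kappa,\qquad |X_j'\epsilon^\perp|<\kappa/3\quad(j\notin T\cup D).$$

Then $q$ pilots can be chosen so that guided OMP selects a correct index whenever its current set is a proper subset of $T$.

## VI. Proofs

We prove the theorems first, then Proposition 1, and finally the lemmas.

### A. Proof of Theorem 1

Suppose that the first incorrect selection occurs while $m\ge1$ correct indices remain. Apply Lemma 3 with $J=U$. Since $1+1/m+\phi(m)$ is convex in $m$, (5) gives

$$\beta_{\min}^2\le\frac{b^2}{A}\Big(1+\frac1m+\phi(m)\Big)\le b^2\max\{\tau_{\rm swap}^2,\tau_k^2\}.$$

This proves sufficiency in (ii).

For (i), note that $\tau_{\rm swap}=\tau_k$ if $k=1$. If $k\ge2$, then $N>2$ and

$$A\tau_{\rm swap}^2=2+\frac4{N-1}\le4+\frac4N=A\tau_{\rm stop}^2.$$

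So $\beta_{\min}>\tau_{\rm OMP}b$ excludes an incorrect selection while $S\subsetneq T$. By Lemma 2 the algorithm does not stop at such a set. It stops at $S=T$, where $\|r\|=\|(I-P_T)\epsilon\|\le b$.

Lemma 4 with $j=k$ shows that neither constant can be less than $\tau_k$. Since OMP gives the same output on two instances with the same data, the first two cases of Lemma 5 show that the constants in (i) and (ii) cannot be less than $\tau_{\rm stop}$ and $\tau_{\rm swap}$, respectively. ∎

### B. Proof of Theorem 2

Part (i) follows from Lemma 3 and $\phi(m)\le\phi(k)$. It is exact by Lemma 4.

For (ii), let $S\subset T$, and suppose that $a_i>\max\{\tau_{\rm stop},\tau_1\}b$ for some $i\in T\setminus S$. By Lemma 2,

$$\|(I-P_S)y\|\ge\|(I-P_{T\setminus\{i\}})y\|>b.$$

So OMP continues, and its next selection is correct by (i).

The constant cannot be less than $\tau_1$, by Lemma 4. Suppose that (ii) held with a constant less than $\tau_{\rm stop}$, and take the nested instances of Lemma 5. Applied to the smaller support, (ii) says that OMP selects its $k-1$ indices first. The residual then has norm at most $b$, so OMP stops. This contradicts (ii) for the larger support. ∎

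### C. Proof of Theorem 3

Part (ii) follows from Lemma 5. For (i), the set $T$ has residual at most $b$, and by Lemma 2 no set of smaller cardinality does. It remains to exclude a set $S\ne T$ with $|S|=|T|$ and $\|(I-P_S)y\|\le\|(I-P_T)y\|$.

Put $l=|T\setminus S|$, $P=P_{S\cap T}$, $r=(I-P)y$ and $s=(I-P)X\beta$. Let $V$ and $W$ be the spans of the vectors $(I-P)X_i$ with $i\in T\setminus S$ and $i\in S\setminus T$, respectively, and let $\Pi_V,\Pi_W$ be the projections onto them. Lemma 1 with $t=k-l$ and $\nu=A/(N+l)$ gives

$$\|s\|^2\ge\frac{ANl}{N+l}\beta_{\min}^2,\qquad |v'w|\le\frac{l\nu}{A-l\nu}\|v\|\|w\|=\frac lN\|v\|\|w\|\quad(v\in V,\ w\in W).$$

Let $E=\|\Pi_Vr\|^2+\|\Pi_Wr\|^2$. Then

$$E=r'(\Pi_Vr+\Pi_Wr)\le\|r\|\sqrt{(1+l/N)E},$$

so $E\le(1+l/N)\|r\|^2$. Our assumption on $S$ says that $\|\Pi_Vr\|\le\|\Pi_Wr\|$. Hence $\|\Pi_Vr\|\le c\|r\|$, where $c^2=(1+l/N)/2$. Since $s\in V$,

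$$b^2\ge\|r-s\|^2\ge\|r\|^2-2c\|r\|\|s\|+\|s\|^2\ge(1-c^2)\|s\|^2\ge\frac{Al(N-l)}{2(N+l)}\beta_{\min}^2.$$

Equivalently,

$$\frac{\beta_{\min}^2}{b^2}\le\frac4A\Big(\frac1{2l}+\frac1{N-l}\Big).$$

The right side is convex in $l\in[1,k]$. At $l=k$ it equals $2/(k\Delta)$. At $l=1$ it equals $\tau_{\rm swap}^2$, which is at most $\tau_{\rm stop}^2$ when $k\ge2$. Thus $\beta_{\min}\le\tau_*b$, a contradiction. ∎

### D. Proof of Theorem 4

We show that every incorrect selection uses up a fixed part of the noise. Note that $\beta_{\min}>2b$ and, since $\mu<1/k$,

$$4/\Delta^2\le k\Delta/8\le\Delta/(2\mu)=L/2-k.$$

Consider a stage at which $U=T\setminus S$ has $m\ge1$ elements and at most $4/\Delta^2$ incorrect indices have been selected. Then $|S|\le L/2-m$, so Lemma 1 applies with $\nu=A/(L/2+m)$. Put

$$e=(I-P_S)\epsilon,\qquad \bar z=\frac1m\sum_{i\in U}(I-P_S)x_i,\qquad \bar a=\frac1m\sum_{i\in U}a_i>2b.$$

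For $l\notin S\cup T$, Lemma 1 gives

$$\max_{i\in U}|X_i'r|\ge\bar z'r\ge(A-m\nu)\bar a-\|\bar z\|b,\qquad |X_l'r|\le m\nu\bar a+|X_l'e|. \tag{6}$$

We claim that

$$(A-2m\nu)\bar a-\|\bar z\|b\ge\Delta b/2. \tag{7}$$

Here $A-2m\nu=A(L-2m)/(L+2m)$. If $m\le k/7$, this is at least $3/4$, and (7) follows from $\|\bar z\|\le1$. If $m>k/7$, it is at least $A(L-2k)/(2L)=\Delta/2$, and (7) follows from $\|\bar z\|^2\le1/m+\mu\le8/k\le\Delta^2/4$.

By (6) and (7), $X'r\ne0$, and an incorrect index $l$ can be selected only if $|X_l'e|\ge\Delta b/2$. Selecting it lowers $\|e\|^2$ by

$$(X_l'e)^2/\|(I-P_S)X_l\|^2\ge\Delta^2b^2/4.$$

The quantity $\|e\|^2$ starts at no more than $b^2$ and never increases. By induction, OMP reaches a set $S\supset T$ with at most $4/\Delta^2$ incorrect indices.

For this set $|S|\le L/2$, so the smallest eigenvalue of its Gram matrix is at least $A-\mu L/2>1/2$. The least squares coefficients therefore satisfy $\|\hat\beta-\beta\|\le\sqrt2\,b$. For $i\in T$ and $l\in S\setminus T$ we get

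$$|\hat\beta_i-\beta_i|+|\hat\beta_l|\le2b<|\beta_i|,$$

so $|\hat\beta_i|>|\hat\beta_l|$. Hence $T\in\mathcal C$, and Theorem 3 applies. ∎

### E. Proof of Theorem 5

By Theorem 3 it suffices to show that $T\in\mathcal C$. If Proposition 1 applies, the corresponding run returns $T$, because Lemma 2 prevents it from stopping early.

For (i) we may assume $|T|\ge3$. Proposition 1 applies with $q=2$, $\kappa=4b$ and $D=\emptyset$, since $|X_j'\epsilon^\perp|\le b<\kappa/3$ and $\sqrt2+648<650$.

For (ii) take $q=320^2$, $\delta=1/(480q)$ and $C_0=2/\delta^2$. We may assume $|T|>C_0$, so that $|T|\ge3q/2$ and $\mu<1/k<\delta^2/2$. We have $q^{3/2}\kappa=2b$, $\kappa/3=\delta b$ and

$$\sqrt2\,b+(80q+2)\kappa<2b<\beta_{\min}.$$

Let $D=\{j\notin T:|X_j'\epsilon^\perp|\ge\delta b\}$. Proposition 1 applies to this set. Moreover,

$$|D|\,\delta b\le b\,\Big\|\sum_{j\in D}\mathrm{sign}(X_j'\epsilon^\perp)X_j\Big\|\le b\sqrt{|D|+\mu|D|^2}.$$

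Hence $|D|\le1/(\delta^2-\mu)\le C_0$, and $D$ is among the sets tried. ∎

### F. Proof of Proposition 1

The statement does not involve $k$ or $\mu$. In this proof we therefore reset $k=|T|$ and $\mu=1/(2k-1)$, which is still an upper bound for the incoherence. Then $A=2k\mu$ and $1/2<k\mu\le1$.

Let $\bar x=\frac1k\sum_{i\in T}x_i$ and $g=\|\bar x\|^2/\mu-1$. Let $E$ be the number of ordered pairs $i\ne l$ in $T$ with $x_i'x_l\ge0$. Then

$$k^2\|\bar x\|^2\ge k-\mu\big(k(k-1)-E\big)=k^2\mu+\mu E,$$

so $0\le E\le k^2g$. For a signed column $v=\pm X_j$ with $j\notin T$, put

$$\xi_v=v'\epsilon^\perp,\qquad \rho_v=(\bar x-v)'\bar x/\mu,\qquad n_v=|\{i\in T:v'x_i<0\}|.$$

We have

$$\rho_v=g+\frac1k\sum_{i\in T}\Big(1-\frac{v'x_i}\mu\Big)\ge g+\frac{n_v}k. \tag{8}$$

*Step 1: Choice of the pilots.* Let $\mathcal Z$ be the set of signed columns $v=\pm X_j$, $j\notin T\cup D$, with

$$\rho_v\ge q/k\quad\text{and}\quad\xi_v\ge2q\kappa\rho_v.$$

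It contains at most one sign of each column, and $\rho_v<1/(6q)$ on $\mathcal Z$. With sums over $\mathcal Z$, put $R=\sum\rho_v$, $Q=\sum\rho_v^2$ and $u=\sum\rho_vv$. Then $\|u\|^2\le Q+\mu R^2$ and $u'\bar x=R\|\bar x\|^2-\mu Q$. Since $\|\bar x\|^2\ge\mu$ and $R\le kQ/q$,

$$\|u-R\bar x\|^2\le Q+2\mu RQ\le Q(1+2Q/q).$$

On the other hand $\bar x'\epsilon^\perp=0$, so

$$2q\kappa Q\le(u-R\bar x)'\epsilon^\perp\le b\|u-R\bar x\|.$$

Using $b^2\le q^3\kappa^2/4$, we obtain $Q\le(q/16)(1+2Q/q)$, that is, $Q\le q/14$.

Choose the pilots as a uniformly random $q$-subset of $\{x_i:i\in T\}$. By (8), an incorrect signed column $v$ is favored with probability at most $(n_v/k)^q\le\rho_v^q$. So some element of $\mathcal Z$ is favored with probability at most $Q(6q)^{2-q}\le1/7$.

Let $B=\{i\in T:x_i\text{ is not favored}\}$ and $f=|B|/k$. The expected number of elements of $B$ that are not pilots is at most $qE/k\le qkg$. By Markov's inequality, this number is at most $2qkg$ with probability at least $1/2$. We can therefore fix pilots for which

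$$f\le q/k+2qg\quad\text{and no element of }\mathcal Z\text{ is favored}. \tag{9}$$

*Step 2: A bound on incorrect correlations.* Fix $S\subsetneq T$, and put $t=|S|$ and $U=T\setminus S$. Write

$$r=(I-P_S)y=\sum_{i\in T}h_ix_i+\epsilon^\perp.$$

For $i\in U$, the difference $h_i-a_i$ is the coefficient of $x_i$ in $P_T\epsilon$. The Gram matrix of the correct columns has smallest eigenvalue at least $A-k\mu>1/2$. Hence $h_i\ge a_i-\sqrt2\,b\ge(80q+2)\kappa$ on $U$.

Put $c_i=x_i'r$ and $Y=\mu\|h\|_1$. Then $|c_i-h_i|\le Y-\mu|h_i|$. Since $h_i>0$ on $U$ and $c_i=0$ on $S$,

$$A|h_i|\le Y+c_i,\qquad i\in T. \tag{10}$$

At an index maximizing $|h_i|$ this gives $c_i\ge\|h\|_\infty/2\ge(40q+1)\kappa$, so that index lies in $U$. Thus the best score among the $x_i$, $i\in U$, satisfies

$$\lambda:=\max_{i\in U}\big(c_i-\kappa\mathbf 1_B(i)\big)\ge40q\kappa.$$

Put $\bar\lambda=\lambda+\kappa f\le3\lambda/2$. Summing (10) over $T$ and using $A\|h\|_1=2kY$, we get

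$$Y\le\bar x'r\le\bar\lambda-\lambda t/k. \tag{11}$$

Let $v$ be an incorrect signed column and put $\Gamma=\bar\lambda-(v'r-\xi_v)$. Since $v'r-\xi_v\le Y$,

$$\Gamma\ge\bar\lambda-Y\ge\lambda t/k. \tag{12}$$

Let $\omega_i=(\bar x-v)'x_i$ for $i\in T$. As $\mu\le\bar x'x_i\le3\mu$, we have $0\le\omega_i\le4\mu$. Also $\sum\omega_i=k\mu\rho_v$ and, by (11),

$$\Gamma\ge\lambda t/k+\sum_{i\in T}\omega_ih_i. \tag{13}$$

Define $\theta_i=(\bar\lambda+\lambda+\kappa\mathbf 1_B(i))/A$. By (10) and (11), $\theta_i\ge h_i$. Moreover $\theta_i\ge\lambda/(k\mu)$ and $\mu\sum\theta_i=\bar\lambda$. Negative $h_i$ occur only on $S$, where $|h_i|\le Y/A$, so $\mu\sum h_i\ge Y-Yt/k$. Therefore

$$\sum\omega_ih_i\ge\sum\omega_i\theta_i-4\mu\sum(\theta_i-h_i)\ge\lambda\rho_v-4(\bar\lambda-Y)-4Yt/k.$$

Insert this into (13), and use $Y\le3\lambda/2$ and (12):

$$\Gamma\ge\lambda\rho_v-4(\bar\lambda-Y)-5\lambda t/k\ge\lambda\rho_v-9\Gamma.$$

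Hence $\Gamma\ge\lambda\rho_v/10\ge4q\kappa\rho_v$. In other words,

$$v'r\le\lambda+\xi_v+\kappa(f-4q\rho_v). \tag{14}$$

*Step 3: Comparison of scores.* Let $v=\pm X_j$ with $j\notin T\cup D$.

If $v$ is favored, then $n_v\ge q$. By (8) and (9), $\rho_v\ge g+q/k$ and $f\le2q\rho_v$. Since $v\notin\mathcal Z$, we also have $\xi_v<2q\kappa\rho_v$. So (14) gives $v'r<\lambda$.

If $v$ is not favored, use $f\le2/3+2q\rho_v$ and $\xi_v<\kappa/3$. Then (14) gives $v'r-\kappa<\lambda$.

Every available incorrect column thus has score less than $\lambda$, and the selection is correct. ∎

### G. Proofs of the Technical Lemmas

*Proof of Lemma 1:* The case $S=\emptyset$ is immediate. Otherwise, by Gershgorin's theorem, the Gram matrix of the columns in $S$ has smallest eigenvalue at least $A-t\mu>0$. Thus

$$\|P_SX_i\|^2\le\frac{t\mu^2}{A-t\mu}=\nu-\mu.$$

The next two bounds follow from $X_i'(I-P_S)X_l=X_i'X_l-(P_SX_i)'(P_SX_l)$. Together they give $\|(I-P_S)Xh\|^2\ge A\|h\|^2-\nu\|h\|_1^2\ge(A-m\nu)\|h\|^2$. ∎

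*Proof of Lemma 2:* Let $m=|T\setminus S|$. Since $1\le m\le N$, we have $m(N+1-m)\ge N$. Lemma 1 with $t=k-1$ gives

$$\|(I-P_S)X\beta\|^2>\frac{Am(N+1-m)}{N+1}\tau_{\rm stop}^2b^2\ge4b^2.$$

The claim follows because $\|(I-P_S)\epsilon\|\le b$. ∎

*Proof of Lemma 3:* Apply Lemma 1 with $t=k-m$, and put

$$\nu=\frac A{N+m},\qquad \eta=\nu-\mu,\qquad \gamma=\frac{2\nu}A=\frac2{N+m}<\frac1m.$$

Choose $x_0=\pm X_l$ with $x_0'r\ge0$, and let $z_i=(I-P_S)x_i$ for $i\in U\cup\{0\}$. Sums below run over $U$. Write $r=s+e$, where $s=\sum a_iz_i$ and $\|e\|\le b$.

For $u\in[0,\infty)^U$ put $u_0=\sum u_i$, $c_i=a_i-u_i$, $C=\sum c_i$ and $v=\sum u_i(z_i-z_0)$. The hypothesis gives $v'r\le0$. Therefore

$$b^2\ge\|e\|^2\ge-2v'e-\|v\|^2\ge2v's-\|v\|^2=\|s\|^2-\Big\|\sum c_iz_i+u_0z_0\Big\|^2. \tag{15}$$

Suppose for the moment that

$$c_i\ge0\quad(i\in U),\qquad C\ge u_0. \tag{16}$$

Then all the numbers $a_ia_{i'}-c_ic_{i'}$ are nonnegative, and Lemma 1 gives

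$$\|s\|^2-\Big\|\sum c_iz_i\Big\|^2\ge A\sum(a_i^2-c_i^2)-\nu\big((C+u_0)^2-C^2\big).$$

Let $\alpha=\|P_Sx_0\|\le\sqrt\eta$. Then $z_i'z_0\le\mu+\alpha\sqrt\eta$ and $\|z_0\|^2=1-\alpha^2$. Hence

$$2u_0\sum c_iz_i'z_0+u_0^2\|z_0\|^2\le2u_0C(\mu+\alpha\sqrt\eta)+u_0^2(1-\alpha^2)\le2u_0C\nu+u_0^2(A-\nu).$$

The last step holds because $C\ge u_0$ makes the middle expression nondecreasing in $\alpha\in[0,\sqrt\eta]$. Substituting both estimates into (15) yields

$$\frac{b^2}A\ge F(u):=2\sum a_iu_i-2\gamma u_0\sum a_i-\sum u_i^2-(1-2\gamma)u_0^2. \tag{17}$$

We now show that a maximizer of $F$ over $[0,\infty)^U$ satisfies (16). It will follow that (17) holds for every $u\ge0$.

If $m=1$, then $F=2(1-\gamma)u(a-u)$. The maximizer is $u=a/2$, and (16) holds. If $m\ge2$, then $\gamma<1/2$, so a maximizer exists. Its first order conditions are

$$u_i=\max\{a_i-\theta,0\},\qquad \theta=\gamma\sum a_i+(1-2\gamma)u_0\ge0.$$

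Thus $c_i=\min\{a_i,\theta\}\ge0$. If $u=0$, then $C\ge u_0$ trivially. Otherwise some $c_i$ equals $\theta$, so $C\ge\theta=u_0+\gamma(C-u_0)$, and again $C\ge u_0$.

Finally, put $d=1-m\gamma=(N-m)/(N+m)$ and

$$w_i=\gamma+\frac dj\mathbf 1_J(i),\qquad i\in U. \tag{18}$$

Then $\sum w_i=1$ and

$$\|w\|^2+1-2\gamma=\frac{d^2}j+1-m\gamma^2=d^2H,\qquad H:=1+\frac1j+\phi(m). \tag{19}$$

Let $\bar a$ be the average of the $a_i$ over $J$. For $\zeta\ge0$ we have $F(\zeta w)=2\zeta d\bar a-\zeta^2d^2H$. Taking $\zeta=\bar a/(dH)$ in (17) gives $b^2/A\ge\bar a^2/H$. ∎

*Proof of Lemma 4:* The matrix $AI-\mu\mathbf 1\mathbf 1'$ is positive definite in every order less than $L$, and $k+1\le2k<L$. Let $X_0,\dots,X_k$ be vectors with this Gram matrix. Take $\gamma,d,w$ as in (18), with $m=k$ and $U=\{1,\dots,k\}$. Thus $\gamma=2\mu/A$ and $d=\Delta/A$. Put $\theta=(1-\gamma)/d$ and

$$\beta_0=0,\qquad \beta_i=\theta+w_i\quad(1\le i\le k),\qquad \epsilon=-X_0-\sum_{i=1}^kw_iX_i.$$

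Then $y=\theta\sum_{i=1}^kX_i-X_0$. By the choice of $\theta$, for $i\ge1$,

$$X_i'y=A\theta-\mu(k\theta-1)=A+\mu(k\theta-1)=-X_0'y>0.$$

By (19), $\|\epsilon\|^2=A(\|w\|^2+1-2\gamma)=\Delta^2\tau_j^2$. For $i\in J$,

$$\beta_i=\frac{1-k\gamma^2+d^2/j}d=\Delta\tau_j^2=\tau_j\|\epsilon\|.$$

Now replace $\epsilon$ by $\epsilon-\zeta X_0$ with $\zeta>0$. This raises $|X_0'y|$ by $\zeta$ and every other correlation by only $\mu\zeta$, so OMP selects $X_0$. For small $\zeta$ we still have $\beta_i>\tau\|\epsilon\|$ on $J$. Rescale $\beta$ and $\epsilon$ so that $\|\epsilon\|=b$. ∎

*Proof of Lemma 5:* In the three cases take $(t,m)=(k-1,1)$, $(k-1,2)$ and $(0,2k)$, respectively. Since $t+m<L$, there is a matrix $X$ with $t+m$ columns and Gram matrix $AI-\mu\mathbf 1\mathbf 1'$. Let the first $t$ coordinates of $h$ equal $m/(L-t)$ and the last $m$ equal $1$. Then $X_i'Xh=A(h_i-m/(L-t))$, and in each case

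$$\|Xh\|^2=\frac{Am(L-t-m)}{L-t}=\frac4{\tau^2}.$$

Let $\tilde\beta$ have its first $t$ coordinates equal to $\tau b$, the next $\lceil m/2\rceil$ equal to $0$, and the last $\lfloor m/2\rfloor$ equal to $-\tau b$. Put $\beta=\tilde\beta+\tau bh$. These two signals have the required supports and magnitudes, and $\|X\beta-X\tilde\beta\|=2b$. The vector $y=X(\beta+\tilde\beta)/2$ satisfies (1) for both. ∎
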